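\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Of}{O^{\flat}}
\newcommand{\define}{\mathit{define}}
\newcommand{\constrain}{\mathit{constrain}}
\newcommand{\Cond}{\mathit{cond}}
\newcommand{\Def}{\mathit{def}}
\newcommand{\Con}{\mathit{con}}
\newcommand{\front}{\mathrm{front}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Prod}{\mathsf{Prod}}

\begin{document}

\title{Solving Narrow Layered Fixed Point Formulae Faster than Grounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A fixed layer of Layered Fixed Point Logic with quantifier depth $k$ can be solved over $n$ elements in time $O(n^k)$ by instantiating its variables. We lower this bound for every fixed $k\ge2$ and every layer that is $k$-narrow: no implication or condition has more than $k$ free variables, and no atom has more than $k-1$. Such a layer is solved deterministically in time $n^{k-\varepsilon(n)}$, where $\varepsilon(n)=2^{-O(\sqrt{\log\log n})}$, times a factor linear in the size of the layer and exponential in the size of its largest condition. Recursion may pass through both quantifiers, and the fixed point may be least or greatest. The saving is $2^{(\log n)^{1-o(1)}}$, which is still less than a fixed power of $n$. The result specializes to pointer analysis, strong $k$-consistency and the simulation preorder.
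\end{abstract}

\section{Introduction}

Many static analyses compute the least relations that are closed under a set of rules. When a rule mentions three program entities, as in pointer analysis, the usual algorithm takes cubic time. This is known as the cubic bottleneck \cite{HM97}.

Model checking and constraint satisfaction lead to the dual task of computing the greatest relations that meet given requirements. The simulation preorder of a dense transition system takes cubic time \cite{HHK95}, and strong $k$-consistency takes time proportional to the $k$-th power of the domain size \cite{Coo89}.

Filipiuk, Nielson and Riis Nielson \cite{FNN12} introduced Layered Fixed Point Logic (LFP) to express both kinds of problem. They proved that the best solution of a formula $cl_1,\ldots,cl_s$ over a universe of size $n$, with input relations $\varrho_0$, can be found in time
\begin{equation}\label{eq:old}
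O\Big(|\varrho_0|+\sum_{1\le i\le s}|cl_i|\,n^{k_i}\Big),
\end{equation}
where $k_i$ is the quantifier depth of $cl_i$. The proof grounds each layer and solves the resulting Horn clauses in linear time \cite{DG84}.

In this paper we divide the term $n^{k_i}$ by $2^{(\log n)^{1-o(1)}}$ whenever $k_i\ge2$ is a constant and every atom of the layer has fewer than $k_i$ variables. Some such restriction is needed, since the solution of $\define(\forall x_1\cdots\forall x_k:R(x_1,\ldots,x_k))$ has $n^k$ tuples. The algorithm is deterministic. The price is a factor exponential in the size of the largest single condition, and the dependence on the number of implications remains linear. As is standard \cite{Var95}, we also count free variables in place of nested quantifiers.

The closest earlier work concerns formulae without recursion. Williams \cite{Wil14} saved a polynomial factor for first-order properties of graphs. Lampis and Lu \cite{LL26} did so for all $k$-variable first-order formulae over relations of arity below $k$, for $k\geq3$ and with exponential dependence on the formula. They use the recent hyperclique algorithms \cite{ALPPW26,Fis26}. Where their bound applies, it is better than ours. It does not give a speedup for fixed points by iteration, because a layer can need on the order of $n^{k-1}$ rounds. For recursive programs, smaller groundings exist when the rules have suitable structure \cite{ZDKRT24}. For unrestricted rules, even with three variables, the published savings that we know of are polylogarithmic (see Section~\ref{sec:sa}).

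Section~\ref{sec:logic} recalls LFP and defines narrow layers. Section~\ref{sec:opt} states the complexity result and the three lemmas behind it. Sections~\ref{sec:sa}, \ref{sec:csp} and~\ref{sec:mc} give applications, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Syntax and Semantics}\label{sec:logic}

We use the logic of \cite{FNN12} without change.

\begin{definition}
An LFP formula is a sequence of layers $cl_1,\ldots,cl_s$, given by
\[
\begin{array}{lcl}
u&::=&x\mid f(\vec u)\\
\Cond&::=&R(\vec x)\mid\neg R(\vec x)\mid\Cond\wedge\Cond\mid\Cond\vee\Cond\\
&\mid&\exists x:\Cond\mid\forall x:\Cond\mid\mathit{true}\mid\mathit{false}\\
\Def&::=&\Cond\Rightarrow R(\vec u)\mid\forall x:\Def\mid\Def\wedge\Def\\
\Con&::=&R(\vec u)\Rightarrow\Cond\mid\forall x:\Con\mid\Con\wedge\Con\\
cl&::=&\define(\Def)\mid\constrain(\Con).
\end{array}
\]
\end{definition}

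The atoms inside conditions are \emph{queries}, and the atoms $R(\vec u)$ are \emph{assertions}. All formulae are \emph{stratified}. This means that a relation is asserted in at most one layer, whose index is its \emph{rank}, and that layer $i$ queries relations of rank at most $i$ positively and relations of rank below $i$ negatively. Relations that are never asserted have rank $0$ and are given by the input $\varrho_0$.

Satisfaction is that of first-order logic over a finite universe $\U$, which we identify with $[n]=\{1,\ldots,n\}$. Function symbols have a given interpretation. So do variables that no quantifier binds, and we count these as constants.

\begin{definition}
A layer is \emph{$k$-narrow} if each of its implications and each of its conditions, including all subconditions, has at most $k$ free variables, and each of its atoms contains at most $k-1$ distinct variables.
\end{definition}

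A layer of quantifier depth $k$ is $k$-narrow exactly when none of its atoms contains $k$ variables. A narrow layer may also have larger depth.

\begin{example}
The layer
\[
\define\big(\forall x:\forall y:(\forall z:\neg E(x,z)\vee\exists w:R(z,w)\wedge R(w,y))\Rightarrow R(x,y)\big)
\]
has depth $4$ and is $3$-narrow.
\end{example}

\section{Optimal Solutions}\label{sec:opt}

\paragraph{The best solution.}
In \cite{FNN12}, two interpretations are compared at the first rank where they differ: by inclusion for input and defined relations, and by reverse inclusion for constrained relations. The \emph{best solution} is the least model above $\varrho_0$ in this order.

It can be built one layer at a time. Start from $\varrho_0$. At rank $i$, take the least relations satisfying $cl_i$ if it is a define layer, and the greatest if it is a constrain layer. They exist because the conditions are monotone in the relations of rank $i$. Any other model above $\varrho_0$ compares with this one in the required way at the first rank where the two differ.

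\paragraph{Savings.}
We work on a word RAM with words of logarithmic length. Hash table operations take unit time, as in \cite{FNN12}, and so does the application of a function symbol. A defined relation is output as the list of its tuples, and a constrained relation as the list of its missing tuples. Logarithms are binary. We assume that $n$ is sufficiently large, since bounded instances can be solved directly.

A \emph{saving} is a function of the form
\[
E_c(n)=2^{(\log n)/2^{c\sqrt{\log\log n}}}
\]
with constant $c>0$. We write $\Of(n^a)$ for $O(n^a/E(n))$ with some saving $E$. The following properties hold for large $n$.
\begin{enumerate}[(S1)]
\item Every saving is increasing, is at most $n^{1/32}$, and exceeds every fixed power of $\log n$.
\item If $E,E'$ are savings and $\alpha>0$ is constant, then each of $\min(E(n),E'(n))$, $E(n)^\alpha$, $E(n^\alpha)$ and $E(E'(n))$ is bounded below by a saving.
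\end{enumerate}
For the last case, note that $E_c(E_{c'}(n))\ge E_{c+c'}(n)$.

\paragraph{Counting witnesses.}
A solver learns facts one at a time, so it needs operations that work online. The basic one is the product of a stored matrix with a new vector.

\begin{lemma}\label{lem:omv}
A matrix $M\in\{0,1\}^{n\times n}$ can be preprocessed deterministically in time $n^{2+o(1)}$ so that, for any $x\in\{0,1\}^n$, the integer vector $Mx$ can be computed deterministically in time $\Of(n^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:omv}.\qed
\end{proof}

For this online problem \cite{HKNS15}, Williams \cite{Wil07} saved a factor $\log^2n$ over finite semirings. Larsen and Williams \cite{LW17} saved $2^{\Omega(\sqrt{\log n})}$ over the Boolean semiring, with a randomized amortized algorithm. We need integer products because the next lemma subtracts counts.

Write $\vec a_{-i}$ for the tuple $\vec a$ without its $i$-th entry. Given arrays $A_1,\ldots,A_d:[n]^d\to\{0,1\}$, put
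\[
C(\vec a)=\sum_{z\in[n]}\ \prod_{i=1}^dA_i(\vec a_{-i},z)\qquad(\vec a\in[n]^d).
\]
A value $z$ whose summand is $1$ is a \emph{witness} of $\vec a$. The vectors $A_i(\vec a_{-i},\cdot)$ are the \emph{fibres} of $\vec a$.

\begin{lemma}\label{lem:count}
Fix $d\ge1$, and let the arrays be zero initially. An operation either changes one entry or asks for one value $C(\vec a)$. Any online sequence of $T$ operations can be served deterministically in total time $(T+n^d)\cdot\Of(n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.\qed
\end{proof}

Both proofs write the identity as the sum over a group of index exchanges, minus the nontrivial exchanges. This adapts the swap identity of Fischer \cite{Fis26} and the partial transposes of Alman, Li, Pant, Pratt and Williams \cite{ALPPW26}, which were used for static counting. Its use in Lemma~\ref{lem:omv} also resembles coded caching \cite{MN14}. That lemma draws on three further classical tools: table lookup \cite{ADKF70}, interpolation along lines \cite{BF90}, and error reduction by a majority polynomial.

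Asking for every count after every change would be too slow. The next lemma reports just the changes that matter to a quantifier.

\begin{lemma}\label{lem:mono}
Fix $d\ge1$. Each of the following online tasks can be carried out deterministically in total time $\Of(n^{d+1})$.
\begin{enumerate}[(a)]
\item All entries start at $0$ and may be changed to $1$. Report each $\vec a$ as soon as $C(\vec a)>0$.
\item All entries start at $1$ and may be changed to $0$. Report each $\vec a$ as soon as $C(\vec a)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.\qed
\end{proof}

\paragraph{Complexity.}
Part (a) handles existential quantifiers and part (b) handles universal ones. Together they give the main result.

\begin{theorem}\label{thm:main}
For every fixed $k\ge2$ there is a constant $c$ with the following property. Let $cl_1,\ldots,cl_s$ be a stratified LFP formula in which $cl_i$ is $k_i$-narrow, $2\le k_i\le k$, and has conditions of size at most $\lambda_i$. Its best solution over a universe of size $n$ can be computed deterministically in time
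\[
O\Big(|\varrho_0|+\sum_{1\le i\le s}|cl_i|\,2^{O(\lambda_i)}\,n^{k_i-\varepsilon(n)}\Big),
\qquad\varepsilon(n)=2^{-c\sqrt{\log\log n}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.\qed
\end{proof}

The layers are solved separately, so any of them may instead be solved by grounding, at the cost given in \eqref{eq:old}.

We do not obtain a constant $\varepsilon$. Lemma~\ref{lem:omv} is the only obstacle, for all $k$ at once.

\begin{proposition}\label{prop:transfer}
Suppose that, for some constant $\varepsilon>0$, the products of Lemma~\ref{lem:omv} can be computed deterministically in time $O(n^{2-\varepsilon})$ after deterministic polynomial-time preprocessing. Then Theorem~\ref{thm:main} holds with a constant $\varepsilon_k>0$ in place of $\varepsilon(n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:transfer}.\qed
\end{proof}

\section{Application to Static Analysis}\label{sec:sa}

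Andersen's pointer analysis \cite{And94} has statements $a=\&b$, $a=b$, $a={*b}$ and ${*a}=b$. Record them in relations $\mathit{Addr}$, $\mathit{Asg}$, $\mathit{Load}$ and $\mathit{Store}$. With the outer universal quantifiers omitted, the points-to relation $P$ is given by
\[
\define\left(
\begin{array}{l}
(\mathit{Addr}(a,b)\Rightarrow P(a,b))\wedge(\mathit{Asg}(a,b)\Rightarrow F(a,b))\ \wedge\\
(F(a,b)\wedge P(b,c)\Rightarrow P(a,c))\ \wedge\\
(\mathit{Load}(a,b)\wedge P(b,c)\Rightarrow F(a,c))\ \wedge\\
(\mathit{Store}(a,b)\wedge P(a,c)\Rightarrow F(c,b))
\end{array}\right).
\]
This layer is $3$-narrow, so the analysis of $n$ pointers takes time $\Of(n^3)$.

The same bound holds for all-pairs context-free language reachability with a fixed grammar, where a production $A\to BC$ becomes $B(x,y)\wedge C(y,z)\Rightarrow A(x,z)$. Chaudhuri \cite{Cha08} solved that problem in time $O(n^3/\log n)$. A 2026 manuscript cited in \cite{BM26} announces $O(n^3(\log\log n)^2/\log^2n)$.

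\section{Application to Constraint Satisfaction}\label{sec:csp}

Fix $k\ge3$. Consider a problem with $v$ variables, a domain of size $n$, and constraints of arity below $k$. For each nonempty set $I$ of fewer than $k$ variables, let $C_I$ be the table of assignments allowed by the constraints with scope $I$.

Enforcing strong $k$-consistency means computing the largest family of allowed partial assignments that is closed under restriction and in which each assignment extends consistently to any further variable. This family is the best solution of one constrain layer. For all such $I$ and all variables $l\notin I$, the layer contains
\begin{align*}
\forall\vec x_I&:R_I(\vec x_I)\Rightarrow C_I(\vec x_I)\wedge\bigwedge_{\emptyset\ne J\subsetneq I}R_J(\vec x_J),\\
\forall\vec x_I&:R_I(\vec x_I)\Rightarrow\exists x_l:\bigwedge_{l\in J\subseteq I\cup\{l\},\ |J|<k}R_J(\vec x_J).
\end{align*}
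The layer is $k$-narrow and consists of $O(v^k)$ implications of constant size. Theorem~\ref{thm:main} gives time $v^k\cdot\Of(n^k)$, compared with $O(v^kn^k)$ for Cooper's algorithm \cite{Coo89}. The case $k=3$ is strong path consistency.

\section{Application to Model Checking}\label{sec:mc}

Let $T$ be a transition relation on $n$ states, and let $L$ relate states with equal labels. The simulation preorder is the best solution of
\[
\constrain\left(
\begin{array}{l}
\forall s:\forall t:S(s,t)\Rightarrow\\
\quad L(s,t)\wedge\forall s':\big(\neg T(s,s')\vee\exists t':T(t,t')\wedge S(s',t')\big)
\end{array}\right).
\]
Here recursion passes through both quantifiers. The layer is $3$-narrow, so it is solved in time $\Of(n^3)$. On dense systems this improves the $O(n|T|)$ bound of \cite{HHK95}. Cairo and Rizzi \cite{CR17} obtain a polynomial saving for acyclic systems, whereas the bound here allows cycles.

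\section{Conclusions}\label{sec:concl}

For fixed $k\ge2$, every fixed $k$-narrow layer of LFP can be solved in time $n^k/2^{(\log n)^{1-o(1)}}$. The algorithm maintains witness counts as facts are derived and does not enumerate the ground instances with $k$ variables.

The result is asymptotic, and its constants are far too large for a practical solver. It does not improve the bounds for bit-vector analysis, arc consistency or CTL in \cite{FNN12}, whose specifications have atoms with as many variables as their quantifier depth. We leave open whether a fixed power of $n$ can be saved. By Proposition~\ref{prop:transfer}, such a saving for online integer matrix-vector products would suffice.

\appendix

\section{Proof of Lemma~\ref{lem:omv}}\label{app:omv}

We first work modulo a prime $p$. Put $b=\lceil\log p\rceil$, and let $e_i$ denote a unit vector.

\begin{definition}
A \emph{cell} is a pair $(v,\sigma)$ of a vector $v\in\Fp^m$ and an \emph{address map} $\sigma:\{0,1\}^{2^a}\to\{0,1\}^h$. Cells $(v_\nu,\sigma_\nu)$ \emph{span} a function $F$ if there are tables $T_\nu:\{0,1\}^h\to\Fp$ with
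\[
F(x)=\sum_\nu T_\nu(\sigma_\nu(x))\,v_\nu\qquad\text{for all }x\in\{0,1\}^{2^a}.
\]
An \emph{$(a,\delta,m,h)$-scheme} is a family of at most $m2^{a-\delta}$ cells that spans every function $x\mapsto x_je_i$, together with the tables for these functions. Its \emph{size} is $N=m2^{a+h}$.
\end{definition}

By linearity, a scheme spans $x\mapsto Mx$ for every $m\times2^a$ matrix $M$. Only the tables depend on $M$, and the number of lookups is smaller than the number of entries of $M$ by a factor of at least $2^\delta$. Short addresses are padded where necessary.

\begin{lemma}\label{lem:step}
Let $q\ge2$ be an integer. Suppose there is an $(a,\delta,m,h)$-scheme with
\[
\delta\le a,\qquad b\le h,\qquad144\,qab\le2^{\delta/2},\qquad8qa+1<p.
\]
Then there is an $(8qa,\,q\delta/2,\,m',\,2qh)$-scheme with
\[
\log m'\le2q(\log m+768\,q^2b^2a).
\]
\end{lemma}

\begin{proof}
Put $r=8qa$, and index the new inputs $x_j$ by $j\in\{0,1\}^r$. We split each target function into a part spanned by cells common to all $j$ and a part spanned by a few cells private to $j$. A majority polynomial then reduces the proportion of private cells.

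\smallskip\noindent\textbf{Interpolation.}
Let $f_x:\Fp^r\to\Fp$ be the multilinear polynomial with $f_x(j)=x_j$. Its restriction to a line has degree at most $r$. Since $r+1<p$, there are constants $\mu_1,\ldots,\mu_{r+1}$ such that
\begin{equation}\label{eq:line}
x_j=\sum_{s=1}^{r+1}\mu_sf_x(j+s\omega)\qquad\text{for all }x,\ j\text{ and }\omega\in\Fp^r.
\end{equation}
Let $\ell=\lceil r\log p\rceil$, so that $2a\le\ell\le8qab$. Identify $\Fp^r$ with a subset of $\{0,1\}^\ell$, which then contains at least half of all strings. Extend $f_x$ by zero outside this subset. Extend each permutation $\omega\mapsto j+s\omega$ by the identity, and call the result $\pi_{js}$.

\smallskip\noindent\textbf{A group of exchanges.}
Let $D$ be a vector space over $\mathbb F_2$ with $6\ell/a\le|D|\le12\ell/a$. Call an element of $D^\ell$ \emph{bad} if at least $a$ of its $\ell$ coordinates are zero. The fraction of bad elements is at most
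\[
\binom\ell a|D|^{-a}\le\Big(\frac{3\ell}{a|D|}\Big)^a\le2^{-a}.
\]
Hence a subspace with fewer than $2^a$ elements has a coset containing no bad element. Adjoining such a coset $a$ times gives a subspace $\Gamma\subseteq D^\ell$ of size $2^a$ whose only bad element is $0$.

Let $\Omega$ be the set of bit arrays $\theta=(\theta_{c,t})_{c\in[\ell],\,t\in D}$. Then $\log|\Omega|=\ell|D|\le768\,q^2b^2a$. The group $\Gamma$ acts on $\Omega$ by
\[
(\gamma\theta)_{c,t}=\theta_{c,t+\gamma_c}.
\]
Put $\front(\theta)=(\theta_{c,0})_{c\in[\ell]}$, and let $\Omega_0$ consist of the arrays whose front lies in $\Fp^r$. Thus $|\Omega_0|\ge|\Omega|/2$. Let $U_{js}$ be the permutation of $\Omega$ that applies $\pi_{js}$ to the front and keeps all other bits.

A nonzero $\gamma\in\Gamma$ has at least $a$ nonzero coordinates. Each of them imposes a separate equality $\theta_{c,0}=\theta_{c,\gamma_c}$ on a fixed point, so $\gamma$ fixes at most $2^{-a}|\Omega|$ arrays. By Burnside's lemma, the number of orbits is at most
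\begin{equation}\label{eq:orbits}
2\cdot2^{-a}|\Omega|\le4\cdot2^{-a}|\Omega_0|.
\end{equation}

\smallskip\noindent\textbf{Common and private cells.}
We use vectors indexed by $\Omega_0\times[m]$, and put $m_1=|\Omega_0|m$. By convention, $e_{\theta'}=0$ for $\theta'\notin\Omega_0$. Fix $j$ and an index $\iota=(\theta,i)$, and write $\eta_s=U_{js}\theta$. Define
\begin{align*}
S_{\iota j}(x)&=\sum_s\mu_sf_x(\front(\eta_s))\sum_{\gamma\in\Gamma}e_{U_{js}^{-1}\gamma\eta_s}\otimes e_i,\\
W_{\iota j}(x)&=-\sum_s\mu_sf_x(\front(\eta_s))\sum_{\gamma\in\Gamma\setminus\{0\}}e_{U_{js}^{-1}\gamma\eta_s}\otimes e_i.
\end{align*}
Only the terms with $\gamma=0$ survive in their sum, so \eqref{eq:line} gives
\begin{equation}\label{eq:split}
x_je_\iota=W_{\iota j}(x)+S_{\iota j}(x).
\end{equation}

Consider a term of $W_{\iota j}$, and put $\theta'=U_{js}^{-1}\gamma\eta_s$. Then $\eta_s=\gamma U_{js}\theta'$. Since $U_{js}$ changes only the front, bit $c$ of $\front(\eta_s)$ equals $\theta'_{c,\gamma_c}$ whenever $\gamma_c\ne0$. So $\front(\eta_s)$ is determined by $\theta'$, by $\gamma$, and by fewer than $a$ further bits. It therefore lies in a nonempty set $B(\theta')$ of at most $4^a$ strings that does not depend on $j$ or $s$. The \emph{common cells} are
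\[
\big(e_{\theta'}\otimes e_i,\ x\mapsto f_x(\omega)\big)
\qquad(\theta'\in\Omega_0,\ i\in[m],\ \omega\in B(\theta')).
\]
There are at most $4^am_1$ of them, and their addresses have $b\le h$ bits. They span every $W_{\iota j}$ and every constant function $e_\iota$.

In $S_{\iota j}$, the vector $\sum_\gamma e_{U_{js}^{-1}\gamma\eta_s}$ depends only on $j$, $s$ and the orbit $\mathcal O$ of $\eta_s$. Call it $w_{js\mathcal O}$. For $0\le\beta<b$, let $y_{\mathcal O\beta}(x)$ list bit $\beta$ of $f_x(\front(\eta))$ for all $\eta\in\mathcal O$, padded to length $2^a$. The function $f_x(\front(\eta_s))\,e_i$ is a sum over $\beta$ of $2^\beta e_i$ times one entry of $y_{\mathcal O\beta}(x)$. Apply the given scheme $(v_\nu,\sigma_\nu)$ to these vectors. It follows that $S_{\iota j}$ is spanned, for every $\iota$, by the \emph{private cells of $j$}:
\[
\big(w_{js\mathcal O}\otimes v_\nu,\ x\mapsto\sigma_\nu(y_{\mathcal O\beta}(x))\big)
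\qquad\text{for all }s,\mathcal O,\beta,\nu.
\]
By \eqref{eq:orbits} and the hypothesis, their number is at most
\[
(r+1)\cdot4\cdot2^{-a}|\Omega_0|\cdot b\cdot m2^{a-\delta}
\le36\,qab\,2^{-\delta}m_1\le\rho\,m_1,
\qquad\text{where }\rho=2^{-\delta/2}/4.
\]

\smallskip\noindent\textbf{Majority.}
Let $g=2q-1$, and let $P(y_1,\ldots,y_g)=\sum_{I\subseteq[g]}P_I\prod_{t\in I}y_t$ be the multilinear polynomial over $\Fp$ that computes majority on $\{0,1\}^g$. For $\xi\in\{0,1\}$, expand
\[
P(\xi-z_1,\ldots,\xi-z_g)=\sum_{I\subseteq[g]}\alpha_I(\xi)\prod_{t\in I}z_t.
\]
If $|I|<q$, fixing the variables $y_t$ outside $I$ to $\xi$ decides the majority. The restricted multilinear polynomial is then the constant $\xi$. Hence $\alpha_\emptyset(\xi)=\xi$, and $\alpha_I(\xi)=0$ for $0<|I|<q$.

The new scheme has dimension $m'=m_1^g$, with indices $(\iota_1,\ldots,\iota_g)$. Fix such an index and $j$. Let $W^I$ be the tensor product whose $t$-th factor is $W_{\iota_tj}(x)$ for $t\in I$ and $e_{\iota_t}$ otherwise. Define $S^I$ in the same way. Substitute $W_{\iota_tj}=x_je_{\iota_t}-S_{\iota_tj}$ from \eqref{eq:split} into $\sum_IP_IW^I$. The tensor product is multilinear, so the expansion has the coefficients $\alpha_I(x_j)$ found above. Rearranging gives
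\begin{equation}\label{eq:majority}
x_j\,e_{\iota_1}\otimes\cdots\otimes e_{\iota_g}
=\sum_IP_IW^I-\sum_{|I|\ge q}\alpha_I(x_j)S^I.
\end{equation}

The \emph{product} of several cells is formed by tensoring their vectors and concatenating their addresses. Tensor products of spanned functions are spanned by products of cells, by multiplying table entries.

The first sum in \eqref{eq:majority} is thus spanned by the products of $g$ common cells. There are at most $4^{ag}m'$ of these. For the second sum, take for each $j$ and each $I$ with $|I|\ge q$ all products with a private cell of $j$ in every position of $I$, and a unit vector with empty address in every other position. Append the bit $x_j$ to each address, so that the table can supply the factor $\alpha_I(x_j)$. This gives at most $2^r2^g\rho^qm'$ cells.

All addresses have at most $gh+1\le2qh$ bits. Since $\delta\le a$, the total number of cells is at most
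\[
m'2^r\big(2^{-4qa-2a}+2^{-q\delta/2-1}\big)\le m'2^{r-q\delta/2}.
\]
Finally, $\log m'\le2q(\log m+\log|\Omega|)$.\qed
\end{proof}

\paragraph{Construction time.}
The new size $N'$ satisfies $N'\ge N^2$ and $N'\ge b|\Omega|$. The group $\Gamma$ is found by searching $D^\ell$, which has at most $|\Omega|$ elements. The new vectors and tables are given by the formulae above. They are therefore computed from the old ones in time polynomial in $N'$, with an absolute exponent.

To compute all new addresses of an input $x$, evaluate $f_x$ everywhere, compute the old addresses of the at most $N'$ vectors $y_{\mathcal O\beta}(x)$, and concatenate. If the old addresses take time $N^C$, the new ones take time $N'^{\,1+C/2}+N'^{\,O(1)}$. This is at most $N'^{\,C}$ for a large absolute constant $C$. So, however often the lemma is applied, both constructing the scheme and computing its addresses take time polynomial in its size.

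\paragraph{Choice of parameters.}
Let $u=\lceil\sqrt{\log\log n}\rceil$ and $q=2^u$. Let $p$ be one of the first $\lceil\log n\rceil$ primes above $\log n$. Then $p=O(\log^2n)$ and $b=O(u^2)$.

Start with the scheme that has one cell, whose address is the whole input. We take $a_0=\delta_0=4u$, dimension $1$, and address length $2^{a_0}=q^4$. Repeated application of Lemma~\ref{lem:step} gives schemes with
\[
a_t=a_0(8q)^t,\qquad\delta_t=a_0(q/2)^t=a_t/16^t.
\]
Stop at the largest $t$ with $a_t\le(\log n)/q^5$.

We check the hypotheses of each step. The conditions $\delta\le a$, $b\le h$ and $8qa+1<p$ are immediate for large $n$. The remaining condition initially reads $576\,qub\le q^2$, which holds because $ub=O(u^3)$. Each step multiplies its left side by $8q$ and its right side by at least $q^2$, so it continues to hold.

By induction, each scheme has $\log m\le256\,q^2b^2a$ and $h\le q^4a$. The last one therefore has $\log N=O(q^4a_t)$, that is, $N=n^{o(1)}$. Moreover $t\le u$ and $a_t>(\log n)/(8q^6)$, so
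\[
\delta_t\ge\frac{\log n}{8q^{10}}\qquad\text{and}\qquad2^{\delta_t}\ge E_{11}(n).
\]

\paragraph{The data structure.}
Write $(a,\delta,m,h)$ for the last parameters. Cut $M$ into blocks of size $m\times2^a$, padding with zeros, and compute the tables of every block. This takes time $n^2N^{O(1)}=n^{2+o(1)}$.

Given $x$, compute all addresses of each of its blocks, in total time $n^{1+o(1)}$. For each block of rows and each cell $\nu$, add up the addressed table entries over all blocks of columns. The number of lookups is at most
\[
\lceil n/m\rceil\,\lceil n/2^a\rceil\,m2^{a-\delta}=O(n^2/2^\delta).
\]
Then multiply each sum by $v_\nu$ and add over $\nu$. This is done once per block of rows, so it takes total time $n^{1+o(1)}$. The result is $Mx$ modulo $p$.

The product of the chosen primes exceeds $n$, so Chinese remaindering recovers $Mx$ over the integers. The query time is $O(n^2\log n/E_{11}(n))=\Of(n^2)$.\qed

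\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Call the problem of the lemma $\Count_d$, and say that it is \emph{fast} if the stated bound holds. We also need a problem $\Prod_d$. It has $0/1$ arrays $A_i(\vec p_{-i},x,z)$ for $i\in[d]$, where $\vec p\in[n]^d$ and $x,z\in[n]$. They are zero initially. An update changes one entry. A query gives $\vec p$ and $v\in\{0,1\}^n$ and asks for the vector
\[
y(x)=\sum_zv(z)\prod_{i=1}^dA_i(\vec p_{-i},x,z).
\]
Say that $\Prod_d$ is \emph{fast} if $U$ updates and $Q$ queries take time
\[
(U+nQ+n^{d+1})\cdot\Of(n).
\]
For either problem, we call the term that does not depend on the number of operations the \emph{fixed cost}. Ranges are padded when they are cut into blocks, which affects only constant factors.

A single counter shows that $\Count_1$ is fast. The lemma follows by induction from the next three lemmas.

\begin{lemma}
$\Prod_1$ is fast.
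\end{lemma}
\begin{proof}
There is just one matrix. Preprocess it by Lemma~\ref{lem:omv}, in time $O(n^{9/4})$, at the start and after every $\lceil n^{3/2}\rceil$ updates. Answer a query for the preprocessed matrix, and correct the answer for the $O(n^{3/2})$ later updates.\qed
\end{proof}

\begin{lemma}
If $\Prod_d$ is fast, then so is $\Count_{d+1}$.
\end{lemma}
\begin{proof}
Let $\Delta=\Delta(n)$ be the saving for $\Prod_d$, and put $\tau=\lceil n/\sqrt\Delta\rceil$. We keep reference arrays $\tilde A_1,\ldots,\tilde A_{d+1}$ and the full table $\tilde C$ of their counts. Each fibre has a list of fewer than $\tau$ updates that have not yet been copied to its reference version.

For a query $\vec a$, start from $\tilde C(\vec a)$ and correct the summands for the distinct $z$ on the lists of its $d+1$ fibres. This takes time $O(\tau)$.

For each $i$ we also keep an instance of $\Prod_d$ on the reference arrays other than $\tilde A_i$, with $\vec p=\vec a_{-i}$ and $x=a_i$. When the list of a fibre $A_i(\vec a_{-i},\cdot)$ reaches length $\tau$, apply its updates to $\tilde A_i$ and to the instances that contain $\tilde A_i$, and empty the list. Only the $n$ entries of $\tilde C$ that extend $\vec a_{-i}$ are affected. One query to instance $i$, with the new fibre as $v$, recomputes them all.

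Thus $T$ operations cause $O(T)$ updates and $O(T/\tau)$ queries in the instances of $\Prod_d$. The total time is $O((T+n^{d+1})\,n/\sqrt\Delta)$.\qed
\end{proof}

\begin{lemma}
Let $d\ge2$. If $\Prod_1$, $\Prod_{d-1}$ and $\Count_d$ are fast, then so is $\Prod_d$.
\end{lemma}
\begin{proof}
By (S2) there is a saving $\Delta=\Delta(n)$ such that $\Count_d$ saves a factor $\Delta$ at all sizes between $n^{1/16}$ and $n$. Put
\[
c=2^{\lfloor(\log\Delta)/2\rfloor},\qquad\ell=8\log c,\qquad
q=\lfloor n^{1/(2\ell)}\rfloor,\qquad K=q^\ell,\qquad L=q^{\ell/4}.
\]
By (S1), $c\le n^{1/64}$ and $\ell\le(\log n)/8$. Hence $n^{1/4}\le K\le n^{1/2}$ and $L\ge n^{1/16}$.

Fewer than $2^{7\ell/8}$ binary words of length $\ell$ have weight below $\ell/4$. By adjoining cosets that avoid these words, we find in time $O(n)$ a subspace $\Gamma\subseteq\mathbb F_2^\ell$ of size $c$ whose nonzero words have weight at least $\ell/4$.

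Write $x=(X,\xi)$ and $z=(Z,\zeta)$, where $\xi,\zeta\in[q]^\ell$ and $X,Z\in[\lceil n/K\rceil]$. A word $\gamma\in\Gamma$ acts on a pair $\omega=(\xi,\zeta)$ by exchanging the digits of $\xi$ and $\zeta$ at the positions in its support. A nonzero word fixes at most $K^2/L$ pairs. Since $c\le L$, there are at most $2K^2/c$ orbits. We tabulate the action and choose a representative $\omega_{\mathcal O}$ of each orbit $\mathcal O$.

Fix a query $(\vec p,v)$, and write $\xi(\omega),\zeta(\omega)$ for the components of $\omega$. Put
\begin{align*}
A_i^{XZ}(\omega)&=A_i\big(\vec p_{-i},(X,\xi(\omega)),(Z,\zeta(\omega))\big),\\
F^{XZ}(\omega)&=v(Z,\zeta(\omega))\,A_1^{XZ}(\omega),\qquad
H^{XZ}(\omega)=\prod_{i=2}^dA_i^{XZ}(\omega).
\end{align*}
Then $y(X,\xi)$ is the sum of $H^{XZ}(\omega)F^{XZ}(\omega)$ over all $Z$ and all $\omega$ with $\xi(\omega)=\xi$. For $\omega\in\mathcal O$ we have
\begin{equation}\label{eq:peel}
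F^{XZ}(\omega)=G^{XZ}(\mathcal O)-\sum_{\gamma\ne0}F^{XZ}(\gamma\omega),
\qquad G^{XZ}(\mathcal O)=\sum_{\gamma\in\Gamma}F^{XZ}(\gamma\omega_{\mathcal O}).
\end{equation}
We compute the resulting contributions with three families of smaller instances. The stored arrays of these instances do not depend on the query.

\smallskip\noindent\textbf{The orbit sums.}
For fixed $\vec p_{-1}$, $\mathcal O$ and $Z$, the vector $X\mapsto G^{XZ}(\mathcal O)$ is the product of the matrix $(X,\gamma)\mapsto A_1^{XZ}(\gamma\omega_{\mathcal O})$ with the vector $\gamma\mapsto v(Z,\zeta(\gamma\omega_{\mathcal O}))$. Cut these matrices into $c\times c$ tiles, and keep each tile in an instance of $\Prod_1$ of size $c$.

A query uses $O(n^2/c^2)$ tiles at cost $\Of(c^2)$ each. An entry of $A_1$ occurs at most $c$ times, so an update costs $O(c^2)$. There are $O(n^{d+1}/c^2)$ instances, with total fixed cost $O(n^{d+1}c)$.

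\smallskip\noindent\textbf{The contribution of the orbit sums.}
We need $\sum_ZH^{XZ}(\omega)G^{XZ}(\mathcal O)$ for all $X$, $\mathcal O$ and $\omega\in\mathcal O$. For fixed $X$ and $\mathcal O$, this is the product of the matrix $(\omega,Z)\mapsto H^{XZ}(\omega)$ with the vector $Z\mapsto G^{XZ}(\mathcal O)$. The matrix has at most $c$ rows. The vector has entries between $0$ and $c$, so it splits into $O(\log c)$ vectors of bits.

Cut the matrix into $c\times c$ tiles, and cut the ranges of $p_2,\ldots,p_d$ into blocks of length $c$. For each value of $p_1$, each tile and each choice of blocks, the arrays $A_2,\ldots,A_d$ form an instance of $\Prod_{d-1}$ of size $c$.

A query costs $(n^2/c^2)\log c\cdot\Of(c^2)$. An entry of $A_i$ occurs in $O(n/c)$ instances, one for each block of $p_i$, so an update costs $(n/c)\cdot\Of(c)$. There are $O(n^{d+2}/c^{d+1})$ instances, each with fixed cost $\Of(c^{d+1})$.

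\smallskip\noindent\textbf{The exchanged terms.}
For each $\gamma\ne0$, choose $\ell/4$ positions in its support. Put two pairs $\omega$ in the same class if they differ only in the digits of $\zeta$ at these positions. Each class $\mathcal C$ has $L$ elements. Both $\xi(\omega)$ and $\zeta(\gamma\omega)$ are constant on $\mathcal C$, because $\gamma$ moves the varying digits into the first component. For given $X$ and $Z$, the class therefore contributes to a single entry of $y$. The amount to subtract is a single entry of $v$ times
\begin{equation}\label{eq:class}
\sum_{\omega\in\mathcal C}A_1^{XZ}(\gamma\omega)\prod_{i=2}^dA_i^{XZ}(\omega).
\end{equation}
The $i$-th factor does not depend on $p_i$. Cut the ranges of $p_1,\ldots,p_d$ into blocks of length $L$. For each $\gamma$, $X$, $Z$, $\mathcal C$ and each choice of blocks, \eqref{eq:class} is then a query to an instance of $\Count_d$ of size $L$.

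Our query causes $O(cn^2/L)$ such queries, and an update causes $O(cn/L)$ updates. Each costs $O(L/\Delta)$. There are $O(cn^{d+2}/L^{d+1})$ instances, each with fixed cost $O(L^{d+1}/\Delta)$.

\smallskip
Since $\sqrt\Delta/2<c\le\sqrt\Delta$, properties (S1) and (S2) show that each family costs $\Of(n^2)$ per query and $\Of(n)$ per update, and has total fixed cost $\Of(n^{d+2})$. Forming the small query vectors and adding up the answers fits within the same bounds.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Let $\Delta=\Delta(n)$ be the saving in Lemma~\ref{lem:count}, and put $\beta=\lceil\Delta^{1/4}\rceil$.

\smallskip\noindent\textbf{Listing witnesses.}
Cut the ranges of $a_1,\ldots,a_d,z$ into blocks of length $\beta$. For each choice of $d+1$ blocks, keep an instance of $\Count_d$ of size $\beta$. An update affects $O(n/\beta)$ instances. To list the witnesses of $\vec a$, ask for its count in each block of $z$, and scan the blocks with nonzero count.

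By (S2), this \emph{listing structure} has fixed cost $\Of(n^{d+1})$ and costs $\Of(n)$ per operation, plus $O(\beta)$ for each witness listed.

\smallskip\noindent\textbf{Part (a).}
Let $A_{d+1}(\vec a)$ be $1$ as long as $\vec a$ has not been reported. The $d+1$ arrays now have symmetric roles, since each omits one coordinate of $(a_1,\ldots,a_d,z)$. For each $i\le d$, keep a listing structure on the $d$ arrays other than $A_i$, with $a_i$ as the witness coordinate.

When $A_i(\vec a_{-i},z)$ becomes $1$, update the structures and list all $a_i$ for which the other $d$ arrays are $1$. These give exactly the unreported tuples that have just acquired a witness. Report them and set their entries of $A_{d+1}$ to $0$.

There are $O(n^d)$ operations, including those that initialize $A_{d+1}$, and each tuple is listed at most once. The time is $\Of(n^{d+1})+O(n^d\beta)=\Of(n^{d+1})$.

\smallskip\noindent\textbf{Part (b).}
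Keep one instance of $\Count_d$ of size $n$ and one listing structure, and fill both with ones. Put $\tau=\lceil n/\sqrt\Delta\rceil$. A tuple is \emph{heavy} until a query shows that its count is at most $d\tau$, and \emph{light} from then on.

Query every tuple at the start. After every $\tau$-th deletion from a fibre, query all heavy tuples that have this fibre. From one query of a tuple up to the next, each of its $d$ fibres loses at most $\tau$ ones. Hence a heavy tuple always has a positive count.

When a tuple becomes light, list its at most $d\tau$ witnesses and store their number. Create a record for each witness, and link it from the $d$ array entries on which it depends. When an entry becomes $0$, visit its records. Mark each unmarked one, and decrease the stored number of its tuple. Report the tuple when this number reaches zero. The stored number always equals $C(\vec a)$, so the reports are correct.

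There are $O(n^d)$ deletions, and thus $O(n^d+n^{d+1}/\tau)=O(n^d\sqrt\Delta)$ count queries. They take time $O(n^{d+1}/\sqrt\Delta)$. There are $O(n^d\tau)$ records, each visited at most $d$ times. Listing takes time $\Of(n^{d+1})+O(n^d\tau\beta)$, and $\tau\beta=O(n/\Delta^{1/4})$. The total is $\Of(n^{d+1})$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Store $\varrho_0$ in a hash table and solve the layers in order. Consider a $k$-narrow layer $cl$ whose conditions have size at most $\lambda$, and put $d=k-1$. Queries to relations of lower rank are answered by lookup. We show that the layer can be solved in time $|cl|\,2^{O(\lambda)}\,\Of(n^k)$.

\smallskip\noindent\textbf{Constrain layers.}
As in \cite{FNN12}, we pass to the complements $\bar R$ of the relations of the current rank. Replace $R(\vec u)\Rightarrow\Cond$ by $\neg\Cond\Rightarrow\bar R(\vec u)$, and push the negation down to the queries. Each query of the current rank was positive, so it becomes a positive query to a complement. The result is a $k$-narrow define layer of proportional size. Its least solution is the complement of the greatest solution sought. It remains to treat define layers.

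\smallskip\noindent\textbf{Normal form.}
Split the layer into universally closed implications, and delete vacuous quantifiers. If an implication $\Cond\Rightarrow R(\vec u)$ has $k$ free variables, then one of them, say $z$, does not occur in $\vec u$. Replace the implication by $(\exists z:\Cond)\Rightarrow R(\vec u)$. Now every implication, every atom and every quantified subcondition has at most $d$ free variables.

We remove quantified subconditions from the inside out. Consider $\exists z:\varphi$ with $\varphi$ free of quantifiers. List its free variables as $\vec y=(y_1,\ldots,y_d)$, adding dummy variables if necessary. Put $\varphi$ in disjunctive normal form, distribute the quantifier over the disjuncts, and move the literals without $z$ outside it.

Each literal left under a quantifier contains $z$, so it omits some $y_i$. Assign it to one such $i$. For each disjunct, introduce a relation $A_i(\vec y_{-i},z)$ for the conjunction of the literals assigned to $i$, and a relation $P(\vec y)$ for $\exists z:\bigwedge_iA_i(\vec y_{-i},z)$. The subcondition is a positive combination of these relations $P$ and the literals without $z$. Introduce one more relation for it, on its actual free variables, and replace the subcondition by a query to this relation. That query has at most $d$ variables, so the process can continue.

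Treat $\forall z:\varphi$ dually, using conjunctive normal form. Each new relation is defined by an implication from the condition it stands for. We obtain rules of total size $|cl|\,2^{O(\lambda)}$, each of one of three forms:
\begin{enumerate}[(i)]
\item an implication with at most $d$ variables and a quantifier-free condition;
\item $\big(\exists z:\bigwedge_{i=1}^dA_i(\vec y_{-i},z)\big)\Rightarrow P(\vec y)$;
\item $\big(\forall z:\bigvee_{i=1}^dA_i(\vec y_{-i},z)\big)\Rightarrow P(\vec y)$.
\end{enumerate}
The new relations and those of the current rank are queried only positively.

A model of the layer extends to a model of the rules, by giving each new relation the truth set of its condition. Conversely, in a model of the rules each new relation contains that truth set, by induction and monotonicity. So the model restricts to a model of the layer. The two least models therefore agree on the original relations.

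\smallskip\noindent\textbf{Propagation.}
Ground the rules of form (i), each of which has at most $n^d$ instances. Regard the instances as a monotone network on ground atoms, and propagate truth through it with counters, in time linear in its size \cite{DG84}. For each rule of form (ii), run Lemma~\ref{lem:mono}(a) on the arrays $A_i$. For each rule of form (iii), run Lemma~\ref{lem:mono}(b) on the arrays $1-A_i$. In both cases, a tuple is reported exactly when the condition of the rule becomes true for it.

Start with all relations of the layer empty. Keep a worklist of derived facts, initially those that the network derives from the lower ranks alone. Pass each fact once to the network and to the structures in which its relation occurs. Add every new fact that they produce to the worklist.

By monotonicity, every derived fact belongs to the least model. When the worklist is empty, all rules are satisfied. So the algorithm computes the least model.

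The rules of form (i) take total time $|cl|\,2^{O(\lambda)}\,O(n^d)$, and every other rule takes time $\Of(n^{d+1})$. This proves the bound for one layer. Only finitely many values $k_i$ occur, so one saving $E_c(n)=n^{\varepsilon(n)}$ serves for all layers.\qed

\section{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

We may assume that $\varepsilon\le1$. Cut the matrix into square tiles of side $\lceil n^\alpha\rceil$ and preprocess each tile separately. For a small enough constant $\alpha>0$, this gives preprocessing time $O(n^{9/4})$ and query time $O(n^{2-\alpha\varepsilon})$.

Now let \emph{saving} mean a function $n^\delta$ with constant $0<\delta\le1/32$. These functions satisfy (S1) and (S2). Appendices~\ref{app:count}--\ref{app:main} use no other properties of savings. From Lemma~\ref{lem:omv} they use only preprocessing time $O(n^{9/4})$ and query time $\Of(n^2)$. They therefore apply unchanged and give the claimed bound.\qed

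\end{document}
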